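# EXACT LARGE-SYSTEM SINR OF GLOBALLY OPTIMIZED ICA CRITERIA IN NOISY RAYLEIGH CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent component analysis (ICA) criteria derived for noise-free mixtures are routinely applied to noisy ones. This paper determines the output signal-to-interference-and-noise ratio (SINR) of their global optimizers in large systems. The channel is independent Rayleigh, the noise is white Gaussian, and the sources are identically distributed and second-order circular. The number of sources is proportional to, and at most, the number of sensors. For kurtosis, negentropy and mutual information criteria, the limiting SINR distribution is given by a concave variational problem at every fixed noise level.

For equal powers, the kurtosis criterion gives the orthogonalized SINR-maximizing receiver and loses less than 1.43 dB at every load and noise level. Other standard criteria can break the symmetry between the sources. At full load and low signal-to-noise ratio (SNR), squared kurtosis splits equal-power sources into infinitely many SINR levels, and every prescribed loss is exceeded by a positive fraction of the sources. For finite alphabets, minimum mutual information has the same unbounded loss at low SNR, but becomes lossless at high SNR.

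***Index Terms*—** Independent Component Analysis, Noisy Linear Models, Large-System Analysis, Mutual Information, Symmetry Breaking

## 1. INTRODUCTION

In a noisy linear mixture, the best linear estimate of a source is given by the SINR-maximizing generalized eigenfilter (M-GEF), that is, by the linear minimum mean square error filter. It is argued in [1] that basic ICA [2] nearly finds this filter, although it has no model of the noise. That paper proves that the scaled M-GEF is a stationary point of the cubic EASI algorithm [3] if and only if the mixing columns are orthogonal. For other mixtures it gives simulations with Gaussian channels, and it suggests that algorithms with white outputs produce an orthogonalized M-GEF. What ICA computes in noise, and how much SINR it loses, is left open.

Related analyses cover weak noise [4], or bound the error of single-output constant modulus receivers [5, 6]. Methods designed for noise can identify the mixing directions and then construct the M-GEF [7], but this does not describe the standard criteria. More recently, the local maxima of the real noise-free kurtosis criterion have been classified [8], and high-dimensional learning dynamics have been derived for a fixed number of orthogonal components [9]. Large-system SINRs are known for prescribed receivers that use the channel, including the M-GEF [10] and a whitening receiver [11]. An ICA receiver is instead defined by a nonconvex optimization over a whole matrix.

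In this paper, that optimization is solved for large Rayleigh channels with identically distributed sources. Theorem 1 reduces it to a concave problem for the distribution of one scalar weight per source. Propositions 1–3 treat equal powers. They prove the suggestion of [1] for the criterion behind cubic EASI. They disprove it, at full load and low SNR, for squared kurtosis and (with bounded sources) for the entropy criteria. All results concern global optimizers and receivers whose criterion value is asymptotically optimal. Convergence of an adaptive algorithm from an arbitrary starting point is not claimed.

The proof linearizes the criterion by a sparse dual matrix. The dual value is an integral of MIMO capacities, and these concentrate strongly enough to be evaluated for all sparse matrices at once. Reduction to a small set of gradients is in the spirit of [12]. The discreteness argument follows [13], and the constant $64/(9\pi^2)$ below also occurs in the discrimination of random quantum states [14].

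## 2. NOISY ICA MODEL AND LARGE-SYSTEM BENCHMARKS

The observation is
$$\mathbf x=A\mathbf s+\mathbf n,\qquad A=HP^{1/2},\qquad P=\operatorname{diag}(p_1,\dots,p_N).\tag{1}$$
The following assumptions hold throughout.

- $H$ is $M\times N$ with independent $\mathcal{CN}(0,1/M)$ entries, $M\ge N$, and $N/M\to\beta\in(0,1]$ as $N\to\infty$.
- The noise is $\mathcal{CN}(0,I)$. The channel, sources and noise are independent.
- The SNRs $p_j$ lie in a fixed interval $[p_-,p_+]\subset(0,\infty)$, and their empirical law tends to $\Pi$. *Equal powers* means $p_-=p_+=p$.
- The sources are independent copies of a fixed non-Gaussian variable $s$ with $Es=Es^2=0$, $E|s|^2=1$ and $E|s|^4<\infty$.

Signal statistics are conditional on $H$, and $o(1)$ denotes convergence to zero in probability. Put
$$C=AA^H+I,\quad \hat A=C^{-1/2}A,\quad G=\hat A^H\hat A=I-(I+A^HA)^{-1}.$$
Let $x_+^2=5p_+/(1+5p_+)$. Since $\|H\|\to1+\sqrt\beta$, we may restrict attention to the event $\|\hat A\|\le x_+$.

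**Definition 1** A *receiver* is an $N\times M$ matrix $B$ with unit rows. Its output is $\mathbf y=BC^{-1/2}\mathbf x$, and its gain matrix is $K=B\hat A$, with rows $K_i$. The SINR of source $j$ is that of its best output,
$$\rho_j=\max_i\frac{|K_{ij}|^2}{1-|K_{ij}|^2}.\tag{2}$$

For a law $\mu$ on $[0,\infty)$ with finite mean, define
$$V(\mu)=\min_{0<\eta\le1}\Big\{\int\log(1+\eta u)\,\mu(\mathrm du)+\frac{\eta-1-\log\eta}{\beta}\Big\}.\tag{3}$$
The unique minimizer exceeds $1-\beta$ and solves
$$\eta=1-\beta+\beta\int\frac{\mu(\mathrm du)}{1+\eta u}.\tag{4}$$
We use the following known result [10, 15]. If deterministic matrices $X\succeq0$ have bounded norms and limiting eigenvalue law $\mu$, then
$$N^{-1}E\log\det(I+HXH^H)\to V(\mu),\qquad M^{-1}\operatorname{tr}(I+HXH^H)^{-1}\to\eta.\tag{5}$$

Let $\eta_\infty$ be the minimizer for $\Pi$, and let $\gamma_\infty(p)=\eta_\infty p/(1+\eta_\infty p)$. A source of power $p$ has limiting SINR $\eta_\infty p$ under the M-GEF, and $(1-\beta)p$ under inversion of $A$ [10].

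Let $\mathcal D(L,a)$ be the set of $N\times N$ matrices whose rows have at most $L$ nonzero entries and norm at most $a$. Let $\mu_{D,t}$ be the eigenvalue law of $X=P^{1/2}(I+t^{-2}D^HD)P^{1/2}$, and $\Pi_N$ that of $P$.

**Lemma 1** *For fixed $L$, $a$ and $t>0$, uniformly in $D\in\mathcal D(L,a)$,*
$$N^{-1}\log\det(I+t^{-2}DGD^H)=V(\mu_{D,t})-V(\Pi_N)+o(1).\tag{6}$$
*Moreover, $\max_{j,k}|G_{jk}-\gamma_\infty(p_j)\delta_{jk}|=o(1)$.*

*Proof.* The determinant in (6) equals $\det(I+HXH^H)/\det(I+HPH^H)$, and $\operatorname{tr}X=O(N)$.

The first limit in (5) is uniform over such $X$. For $\|X\|\le u_0$, this follows by taking subsequences. Capping the eigenvalues at $u_0$ changes either side by at most $N^{-1}\operatorname{tr}X\cdot\log(1+u_0)/u_0$, by subadditivity of $\log\det(I+\cdot)$ and Jensen's inequality.

Since $\|(I+YY^H)^{-1}Y\|\le1/2$ for every $Y$, the map $H\mapsto\log\det(I+HXH^H)$ is $\sqrt{\operatorname{tr}X}$-Lipschitz in Frobenius norm. By Gaussian concentration [16], a deviation $\delta N$ has probability at most $2e^{-c\delta^2N^2}$. Rounding the entries of $D$ toward zero on a grid of mesh $1/N$ leaves only $e^{O(N\log N)}$ matrices. A union bound therefore proves (6) on the grid.

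With $Z_\eta=\eta P(I+\eta P)^{-1}\preceq I$, we have
$$\det(I+\eta X)=\det(I+\eta P)\det(I+t^{-2}DZ_\eta D^H).\tag{7}$$
Hence both sides of (6) are $N^{-1/2}t^{-1}$-Lipschitz in $D$, and the rounding error is negligible.

For a pair $S$ of indices, the Schur complement formula gives
$$((I-G)_{SS})^{-1}=I+A_S^H(I+A_{S^c}A_{S^c}^H)^{-1}A_S.$$
The inner inverse is independent of $A_S$, has norm at most one, and has trace within $2$ of $\operatorname{tr}C^{-1}$. Exponential concentration of Gaussian quadratic forms [16] and (5) show that the right side is $I+\eta_\infty P_{SS}+o(1)$, simultaneously for all pairs. ∎

## 3. ICA CRITERIA AND THEIR DUAL FORM

An output with gain row $k$ has the law of
$$y_k=\sum_jk_js_j+\sqrt{1-\|k\|^2}\,\zeta,\qquad \zeta\sim\mathcal{CN}(0,1).$$
Its kurtosis $E|y_k|^4-2$ equals $\operatorname{kurt}(s)\|k\|_4^4$. Its negentropy is $\log(\pi e)$ minus its differential entropy.

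**Definition 2** Each criterion maximizes
$$\Lambda(B)=\frac1N\Big[\sum_iJ(K_i)+R(B)\Big].\tag{8}$$
The *white* criteria have $R(B)=0$ if $BB^H=I$ and $R(B)=-\infty$ otherwise. The criteria considered are:

- $\mathrm K_q$, for $q\ge4$ and $\operatorname{kurt}(s)\neq0$: white, with $J(k)=|\operatorname{kurt}(y_k)/\operatorname{kurt}(s)|^{q/4}=\|k\|_4^q$.
- NE: white, with $J$ the negentropy.
- MI: $J$ is the negentropy and $R(B)=\log\det BB^H$.

**Remark 1** At a maximizer of $\mathrm K_4$, differentiation along unitary rotations shows that the matrix $E\{|y_i|^2y_iy_j^*\}$ is Hermitian. The maximizer is thus a stationary point of cubic EASI in the sense of [1, 3]. The criterion $\mathrm K_8$ is Comon's sum of squared kurtoses [2]. For receivers acting on the signal subspace (all receivers if $M=N$), MI is a constant minus the mutual information of the outputs divided by $N$.

Write $\psi(x)=J((x,0,0,\dots))$. For $\mathrm K_q$, this is $x^q$.

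**Lemma 2** *On the ball $\|k\|\le x_+$ of $\ell^2$, the following hold.*

1. *$J$ is uniformly continuous in the supremum norm.*
2. *$\psi(0)=0$, and $\psi'(x)/x$ is positive, continuous and strictly increasing on $(0,x_+]$. For negentropy, $x/\psi'(x)+x^2/2$ is strictly decreasing.*
3. *$J(k)\le\psi(\|k\|)$. For each $\delta>0$, the difference is bounded away from zero when two entries of $k$ have modulus at least $\delta$.*

*Proof.* These are immediate for $\mathrm K_q$, so consider negentropy.

(i) The characteristic function of $y_k$ is $e^{-|u|^2/4}\prod_j\chi(u^*k_j)$, where $\chi(v)=e^{|v|^2/4}Ee^{i\operatorname{Re}(vs)}$. The moment assumptions give $\chi(0)=1$ and $\nabla\chi(v)=O(|v|^2)$ on bounded sets. For bounded $u$, the product is therefore Lipschitz in $k$ in the supremum norm.

All these characteristic functions are dominated by $e^{-(1-x_+^2)|u|^2/4}$. Hence the densities $f$ are uniformly bounded and depend uniformly continuously on $k$. The entropy integrals have uniformly small tails, by unit variance and the inequality $-f\log f\le|y|f+e^{-|y|}$.

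(ii) Let $\mathcal I(x)$ be the trace of the Fisher information of $y_x=xs+\sqrt{1-x^2}\zeta$, normalized to equal one for $\zeta$. De Bruijn's identity gives $\psi'=2(\mathcal I-1)/x$. For $0<a<1$, the Blachman–Stam inequality gives
$$1/\mathcal I(ax)>a^2/\mathcal I(x)+1-a^2,$$
strictly because $y_x$ is non-Gaussian [17]. Thus $f=(1-1/\mathcal I)/x^2$ is positive and strictly increasing, and $\mathcal I$ increases. Both claims follow, since $\psi'/x=2\mathcal If$ and $x/\psi'+x^2/2=1/(2f)$.

(iii) With $x=\|k\|$, the variable $y_k$ has the law of $\sum_j(k_j/x)Y_j$, where the $Y_j$ are independent copies of $y_x$. By the Shannon–Stam inequality, the negentropy of $aY+bY'$, with $|a|^2+|b|^2=1$ and $Y,Y'$ independent, is at most the corresponding weighted mean of negentropies. The inequality is strict if $ab\ne0$ and $Y$ is non-Gaussian [17].

Induction and (i) give $J(k)\le\psi(\|k\|)$. Splitting off one term gives strictness when two entries are nonzero. Finally, sequences in the ball with decreasing moduli form a compact set in the supremum norm, and $\psi(\|k\|)-J(k)$ is lower semicontinuous there. ∎

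Define
$$\Gamma(u)=u\ \ \text{(white)},\qquad \Gamma(u)=\max_{b>0}\{ub+\log b^2-b^2+1\}\ \ \text{(MI)}.\tag{9}$$
For MI, the optimal $b$ is $\Gamma'(u)=(u+\sqrt{u^2+16})/4$. Differentiation verifies that
$$\Gamma(u)=\alpha u^2+\int_0^\infty\log(1+u^2/t^2)\,w(t)\,\mathrm dt.\tag{10}$$
Here $\alpha=0$ and $w=1/\pi$ for the white criteria, while $\alpha=1/4$ and $w(t)=\pi^{-1}\sqrt{(1-t^2/16)_+}$ for MI. Singular values are denoted by $\sigma_j$.

**Lemma 3** *For every $N\times N$ matrix $D$,*
$$\max_B\frac1N\Big[\sum_i\Gamma(|(KD^H)_{ii}|)+R(B)\Big]=F_N(D):=\frac1N\sum_j\Gamma(\sigma_j(\hat AD^H)).\tag{11}$$
*The maximum is attained by a receiver acting on the signal subspace.*

*Proof.* Row phases are free. In the white case, we therefore maximize $\operatorname{Re}\operatorname{tr}(B\hat AD^H)$ subject to $BB^H=I$. For MI, absorb the variables $b$ of (9) into the row norms. We then maximize
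$$\operatorname{Re}\operatorname{tr}(B\hat AD^H)+\log\det BB^H-\operatorname{tr}BB^H+N$$
without constraints. In both cases von Neumann's trace inequality [18] gives (11), with equality when the singular vectors are aligned. These can be chosen in the range of $\hat A$. ∎

To each $x\in[0,x_+]$ assign the *weight* $d(x)$ that solves $d\,\Gamma'(dx)=\psi'(x)$. It equals $\psi'$ in the white case and $\psi'/\sqrt{1+x\psi'/2}$ for MI. By Lemma 2, it increases continuously and strictly from $0$ to $d_+:=d(x_+)$. Let $\xi$ be its inverse, and put
$$c(d)=\Gamma(d\,\xi(d))-\psi(\xi(d)).$$
For $\mathrm K_q$, this is $(q-1)(d/q)^{q/(q-1)}$.

The function $\Gamma(dx)-\psi(x)$ is strictly concave in $x^2$, so $\xi(d)$ is its unique maximizer. Consequently,
$$\Gamma(dx)-c(d)\le\psi(x),\quad\text{with equality at }x=\xi(d),\qquad c'(d)=\xi\,\Gamma'(d\xi).\tag{12}$$
The ratio $c'(d)/d$ equals $\xi/\psi'(\xi)$ in the white case and $\xi/\psi'(\xi)+\xi^2/2$ for MI. It is strictly decreasing by Lemma 2. Extend $c$ beyond $d_+$ by keeping this ratio constant. Then $c$ is concave as a function of $d^2$, and $c(d)/d^2$ is strictly decreasing on $(0,\infty)$.

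## 4. ICA CRITERIA AND NOISY MODEL

### 4.1. The Limiting Problem

Let $\nu$ be a compactly supported law of a pair $(p,d)\in[p_-,p_+]\times[0,\infty)$. For $0<t\le\infty$, let $V_t$ and $\eta_t$ be the value and minimizer of (3) for the law of $p(1+d^2/t^2)$. Put $\gamma_t(p)=\eta_tp/(1+\eta_tp)$ and
$$F(\nu)=\alpha E_\nu\{\gamma_\infty(p)d^2\}+\int_0^\infty(V_t-V_\infty)\,w(t)\,\mathrm dt,\qquad \Psi(\nu)=F(\nu)-E_\nu c(d).\tag{13}$$

Since $0\le V_t-V_\infty\le E_\nu\log(1+d^2/t^2)$, the functional $\Psi$ is weakly continuous on laws with $d\le d_+$. For a fixed $p$-marginal it is concave, because (3) is a minimum of affine functionals.

**Definition 3** An *optimal profile* is a maximizer of $\Psi$ among laws with $p$-marginal $\Pi$ and $d\le d_+$. The maximum is denoted by $\Psi^*$. The SINR attached to a weight is $\rho(d)=\xi(d)^2/(1-\xi(d)^2)$.

Define the potential
$$\Phi_\nu(p,d)=\alpha\gamma_\infty(p)d^2+\int_0^\infty\log\big(1+\gamma_t(p)d^2/t^2\big)\,w(t)\,\mathrm dt.\tag{14}$$
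If $\nu'$ has the same $p$-marginal as $\nu$, using the $\eta_t$ of $\nu$ as trial values in (3) gives
$$\Psi(\nu')-\Psi(\nu)\le\int(\Phi_\nu-c)\,\mathrm d(\nu'-\nu).\tag{15}$$

We will repeatedly use a *comparison rule*: $\partial_d\Phi_\nu$ increases with the $\gamma_t$, and by (10) it equals $x\Gamma'(dx)$ when they are all replaced by $x^2$.

In particular, $\gamma_t<x_+^2$ gives $\partial_d\Phi_\nu<c'$ at $d_+$. The same holds for larger $d$, since $\partial_d\Phi_\nu/d$ decreases. Let $\bar\nu$ be obtained from $\nu$ by capping $d$ at $d_+$. Applying (15) at $\bar\nu$ gives
$$\Psi(\nu)\le\Psi(\bar\nu).\tag{16}$$

For equal powers, the following parametrization, familiar from the S-transform of free probability, is useful. For $0\le\theta\le1$, define $\ell(\theta)\ge0$ and $r(\theta)$ by
$$\ell=p\Big[1-\beta+\frac{\beta(1-\theta)}{1+\ell}\Big],\qquad r=\sqrt{\frac{\ell}{1+\ell}}.\tag{17}$$
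Both decrease in $\theta$, and $\lambda:=\ell(0)$ is the SINR of the M-GEF. With $\tau=t/\sqrt{\gamma_t}$, equation (4) becomes
$$\sqrt{\gamma_t}=r(\theta(\tau)),\qquad\theta(\tau)=E_\nu\frac{d^2}{d^2+\tau^2}.\tag{18}$$
Thus $t=\tau r(\theta(\tau))$, an increasing bijection of $(0,\infty)$.

**Lemma 4**

1. *A law with $p$-marginal $\Pi$ and $d\le d_+$ is optimal if and only if, almost surely, $d$ maximizes $\Phi_\nu(p,\cdot)-c$.*
2. *Under an optimal profile, almost surely, $0<d<d_+$ and $(1-\beta)p<\rho(d)<\eta_\infty p$.*
3. *For equal powers, the optimal profile is unique.*

*Proof.* (i) Sufficiency is (15). For necessity, apply (15) at $(1-\varepsilon)\nu+\varepsilon\nu'$, with $\nu$ as competitor. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\int(\Phi_\nu-c)\,\mathrm d(\nu'-\nu)\le0$ for every admissible $\nu'$.

(ii) The endpoint $d_+$ was excluded above. If $\nu(d=0)=a>0$, then (4) gives $\eta_t\ge a/(1+p_+)$ for all $t$. By the comparison rule, $\partial_d\Phi_\nu$ stays bounded away from zero as $d\downarrow0$. Since $c'(0)=0$, this contradicts (i).

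Hence $d$ is interior, and $\partial_d\Phi_\nu=\xi\Gamma'(d\xi)$. Now $1-\beta<\eta_t<\eta_\infty$ for finite $t$, and the comparison rule gives the bounds.

(iii) Two optimal profiles give equality in (15). They therefore have the same $\eta_t$ for $0<t<4$. By (18), their functions $\theta(\tau)$ agree on an interval. This determines the Stieltjes transform of the law of $d^2$. ∎

### 4.2. Limiting Output SINR

Call receivers $B=B_N$ *asymptotically optimal* if $\Lambda(B)=\max\Lambda-o(1)$. They may depend on $H$ in any way.

**Theorem 1** *Assume the model of Section 2 and any criterion of Definition 2. Then $\max_B\Lambda(B)\to\Psi^*$ in probability. Every asymptotically optimal sequence of receivers has the following properties.*

1. *The outputs can be ordered so that, for each $\delta>0$, only $o(N)$ off-diagonal entries of $K$ exceed $\delta$ in modulus.*
2. *The empirical law of $(p_j,\rho_j)$ approaches, weakly in probability, the set of laws of $(p,\rho(d))$ under optimal profiles. For equal powers, this set is a single law.*

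*In particular, the limiting SINRs lie strictly between those of channel inversion and of the M-GEF.*

*Proof.* **Step 1: the dual bound.** Fix $L$ and let $D\in\mathcal D(L,d_+)$. By Hadamard's inequality and (7), both expressions in (6) lie in $[0,\log(1+d_+^2/t^2)]$. This bound is integrable, so (10), Lemma 1 and dominated convergence give, uniformly in $D$,
$$F_N(D)=\frac\alpha N\operatorname{tr}(DZ_{\eta_\infty}D^H)+\int_0^\infty[V(\mu_{D,t})-V(\Pi_N)]\,w(t)\,\mathrm dt+o(1).\tag{19}$$
If $D^HD=\operatorname{diag}(e_j^2)$, the right side is $F$ of the empirical law of $(p_j,e_j)$, up to $o(1)$.

For general $D$, pair its singular values with the $p_j$ in the same order, and call the resulting law $\nu_D$. Horn's inequality [18] states that
$$\sum_jf(\sigma_j(DZ^{1/2}))\le\sum_jf\big(\sigma_j(D)\,\sigma_j(Z^{1/2})\big)$$
when $f(e^v)$ is increasing and convex in $v$. Apply it to $f(u)=u^2$ and $f(u)=\log(1+u^2/t^2)$. The entries of every $Z_\eta$ are ordered like the $p_j$. Hence (7) and (19) give $F_N(D)\le F(\nu_D)+o(1)$.

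The eigenvalues of $DD^H$ majorize its diagonal, and $c$ is concave in $d^2$. Thus $\sum_jc(\sigma_j(D))\le\sum_ic(\|D_i\|)$. Using (16), continuity and compactness, we obtain
$$F_N(D)-\frac1N\sum_ic(\|D_i\|)\le\Psi(\bar\nu_D)+o(1)\le\Psi^*+o(1).\tag{20}$$

**Step 2: the upper bound.** Given any $B$, form $k_i$ by keeping at most $L$ entries of $K_i$. Put $d_i=d(\|k_i\|)$ and $D_i=d_ik_i/\|k_i\|$, with $D_i=0$ if $k_i=0$. Then $(KD^H)_{ii}=d_i\|k_i\|$. By (11), (12) and (20), uniformly in all these choices,
$$\frac1N\Big[\sum_i\psi(\|k_i\|)+R(B)\Big]\le F_N(D)-\frac1N\sum_ic(d_i)\le\Psi^*+o(1).\tag{21}$$
Now keep the entries of modulus at least $\varepsilon$. There are at most $\varepsilon^{-2}$ in each row. If $\omega$ is the modulus of continuity in Lemma 2, then
$$\Lambda(B)\le\Psi^*+\omega(\varepsilon)-\frac1N\sum_i[\psi(\|k_i\|)-J(k_i)]+o(1).\tag{22}$$
The brackets are nonnegative and $\varepsilon$ is arbitrary, so $\max\Lambda\le\Psi^*+o(1)$.

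**Step 3: the lower bound.** Choose $d_j\in[0,d_+]$ so that the empirical law of $(p_j,d_j)$ tends to an optimal profile. Let $B$ attain (11) for $D=\operatorname{diag}(d_j)$. By (12) and (19),
$$\frac1N\Big[\sum_i\psi(|K_{ii}|)+R(B)\Big]\ge\Psi^*-o(1).$$
Let $a_i$ be the largest off-diagonal modulus in row $i$. Apply (21), keeping that entry and the diagonal one. Convexity of $\psi$ in $x^2$ gives $\psi(\|k_i\|)\ge\psi(|K_{ii}|)+\psi(a_i)$, so $N^{-1}\sum_i\psi(a_i)=o(1)$. By Lemma 2, $\psi(|K_{ii}|)$ can then be replaced by $J(K_i)$ in the last display. Hence $\Lambda(B)\to\Psi^*$.

**Step 4: the structure of optimizers.** Let $B$ be asymptotically optimal. Use (22) and Lemma 2 with $\varepsilon\le\delta$, and let $\varepsilon\to0$. This shows that only $o(N)$ rows have two entries of modulus at least $\delta$.

Let $x_i$ be the largest modulus in row $i$, attained in column $j(i)$. By uniform continuity,
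$$\Lambda(B)=\frac1N\Big[\sum_i\psi(x_i)+R(B)\Big]+o(1).\tag{23}$$
Apply Step 2, keeping only these entries. Then $D^HD=\operatorname{diag}(e_j^2)$ with $e_j^2=\sum_{j(i)=j}d_i^2$. If $\nu_N$ is the empirical law of $(p_j,e_j)$, then (16), (19) and (21) give
$$\Psi^*-o(1)\le\Psi(\bar\nu_N)-\frac1N\sum_j\Delta_j,\qquad\Delta_j=\sum_{j(i)=j}c(d_i)-c(e_j).$$

Let $\hat d_j$ be the largest $d_i$ with $j(i)=j$, or zero if there is none. For $e_j>0$,
$$\Delta_j\ge e_j^2\big[c(\hat d_j)/\hat d_j^2-c(e_j)/e_j^2\big]\ge0.$$
Since $c(d)/d^2$ is strictly decreasing, $\Delta_j$ is bounded away from zero when $e_j\ge\hat d_j+\delta$. That can therefore happen for only $o(N)$ columns. Also $\Psi(\bar\nu_N)\to\Psi^*$. By compactness, the empirical law of $(p_j,\hat d_j)$ approaches the set of optimal profiles.

This set is compact, and none of its members has an atom at $d=0$. Hence all but $o(N)$ columns occur as some $j(i)$. Match each such column with a row attaining $\hat d_j$, and complete the matching arbitrarily. Off-diagonal entries above $\delta$ now occur in only $o(N)$ rows, each containing at most $\delta^{-2}$ of them. This proves the first assertion. It also gives
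$$\xi(\hat d_j)\le\max_i|K_{ij}|\le\max\{\xi(\hat d_j),\delta\}$$
for all but $o(N)$ columns, which proves the second. ∎

**Remark 2** The receiver of Step 3 acts on the signal subspace. Theorem 1 therefore also covers optimization restricted to that subspace, and in particular the minimization of mutual information there.

**Corollary 1** *Let $s$ be bounded with negative kurtosis, and let $T/N\to\infty$. Whiten with the sample covariance of $T$ independent observations. Then minimize the average of $\sum_i|y_i|^4$ over $T$ further observations, among matrices with orthonormal rows. Both assertions of Theorem 1 for $\mathrm K_4$ hold for this blind receiver.*

*Proof.* Linear forms of $\mathbf z=C^{-1/2}\mathbf x$ are uniformly sub-Gaussian. Its sample covariance in either block is therefore $I+o(1)$ in operator norm [16]. The search is thus over $BS$, where $BB^H=I$ and $S=I+o(1)$ is independent of the second block. Dropping $S$ changes gains, variances and fourth moments by $o(1)$.

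Hoeffding's inequality on a net of $e^{O(N)}$ points shows that the sample means of $\min(|b\mathbf z|,u_0)^4$ converge uniformly over $\|b\|\le2$. Letting $u_0\to\infty$, sample fourth moments are uniformly at least the true ones minus $o(1)$. At the true optimizer, their average converges by Chebyshev's inequality. The selected $B$ is therefore asymptotically optimal. ∎

### 4.3. Kurtosis and the Orthogonalized M-GEF

On whitened data the M-GEF is $\hat A^H$, and its symmetric orthogonalization is $B^\circ=G^{-1/2}\hat A^H$. For equal powers, put
$$v(\theta)=r(\theta)\sqrt{\frac{1-\theta}\theta},\qquad m=\frac2\pi\int_0^1v(\theta)\,\mathrm d\theta,\qquad\rho^\circ=\frac{m^2}{1-m^2}.$$

**Proposition 1** *Assume equal powers, any $p>0$ and any $\beta\in(0,1]$. Let $B$ be asymptotically optimal for $\mathrm K_4$. Then the empirical SINR law tends to the point mass at $\rho^\circ$. Up to the order and phases of the rows, $\|B-B^\circ\|_F^2=o(N)$. Moreover,*
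$$1<\lambda/\rho^\circ\le9\pi^2/64.\tag{24}$$
*For $\beta=1$,*
$$m=\frac{(1+4p)\arctan(2\sqrt p)-2\sqrt p}{2\pi p},\tag{25}$$
*and $\lambda/\rho^\circ$ decreases from $9\pi^2/64$ to $4/\pi$ as $p$ goes from $0$ to $\infty$.*

*Proof.* (i) *The optimal profile.* Let $\nu$ be the point mass at $d_0=4m^3$, so that $\xi(d_0)=m$. By (18), $t=d_0v(\theta)$. Write $d^2=(1+a)d_0^2$ with $a\ge-1$. Fubini's theorem gives
$$\Phi_\nu(d)-\Phi_\nu(d_0)=\frac1\pi\int_0^\infty\log(1+a\theta)\,\mathrm dt=\frac{d_0}\pi\int_0^1\frac{a\,v(\theta)}{1+a\theta}\,\mathrm d\theta.\tag{26}$$
Also $c(d)-c(d_0)=\frac34d_0m[(1+a)^{2/3}-1]$. By Lemma 4, it suffices to prove
$$\int_0^1\frac a{1+a\theta}\,f(\theta)\,\mathrm d\theta\le\frac32\big[(1+a)^{2/3}-1\big],\tag{27}$$
where $f$ is the probability density proportional to $v$.

Let $f_1=\frac34\theta^{-1/2}(1-\theta)$. The ratio $f/f_1$ increases, because by (17) its square is proportional to
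$$\frac{r^2}{1-\theta}=\frac p{1+\ell}\Big[\frac{1-\beta}{1-\theta}+\frac\beta{1+\ell}\Big].$$
Since $a/(1+a\theta)$ decreases in $\theta$, it is enough to prove (27) for $f_1$.

Equality holds in (27) for the beta density $f_2\propto\theta^{-2/3}(1-\theta)^{2/3}$, as is seen by expanding in $a$ and continuing analytically. Both $f_1$ and $f_2$ give $z=1/(1-\theta)$ the mean $3/2$. Their ratio is proportional to $\theta^{1/6}(1-\theta)^{1/3}$, so $f_1>f_2$ exactly on an interior interval.

We now use the Karlin–Novikoff crossing argument. The integrand $a/(1+a\theta)=az/((1+a)z-a)$ is convex in $z$. Subtract from it the affine function of $z$ that agrees with it at the ends of that interval. This does not change its integral against $f_2-f_1$, and the remainder has the sign of $f_2-f_1$. This proves (27), and Theorem 1 gives the SINR.

(ii) *The receiver.* By (19), $F$ of a point mass at $d$ equals $d\lim N^{-1}\operatorname{tr}G^{1/2}$. By (15), the slope of this linear function is $\Phi_\nu'(d_0)$, which is $m$ by (26). Order and rotate the outputs so that $\operatorname{tr}K=Nm+o(N)$. Then
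$$\|G^{1/4}(B-B^\circ)\|_F^2=2\operatorname{tr}G^{1/2}-2\operatorname{Re}\operatorname{tr}K=o(N).$$
The limiting eigenvalue law of $G$ has no atom at zero, and $\|B-B^\circ\|\le2$. Hence $\|B-B^\circ\|_F^2=o(N)$.

(iii) *The loss.* The lower bound in (24) is Lemma 4. Equation (17) gives first $\ell\ge(1-\theta)\lambda$, and then
$$\ell(1+\ell)\ge(1-\theta)\lambda(1+\lambda),$$
with equality for $\beta=1$. For a given $\lambda$, the value $m$ is therefore smallest at $\beta=1$. In that case the Marchenko–Pastur law gives
$$m=\frac1{2\pi}\int_0^4\sqrt{\frac{4-u}{u+1/p}}\,\mathrm du,$$
which is (25). Put $g=\lambda/(1+\lambda)$, so that $p=g/(1-g)^2$. Then
$$\frac m{\sqrt g}=\frac{(1+g)^2\arctan\sqrt g-(1-g)\sqrt g}{\pi g^{3/2}}=\frac8\pi\sum_{k\ge0}\frac{(-1)^{k-1}g^k}{(2k-1)(2k+1)(2k+3)}.$$
The second derivative is an alternating series with nonincreasing moduli and a negative first term. Hence $m/\sqrt g$ is concave, and $g/m^2$ is convex. The latter equals $9\pi^2/64$ at $g=0$ and $1$ at $g=1$. Therefore
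$$\frac\lambda{\rho^\circ}=1+\frac{g/m^2-1}{1-g}$$
decreases from $9\pi^2/64$. Its limit is $4/\pi$, since $1-m\sim2/(\pi\sqrt p)$ and $1-g\sim1/\sqrt p$. ∎

### 4.4. Symmetry Breaking

With equal powers, the M-GEF gives all sources the same limiting SINR. The next result shows that an ICA criterion need not do so.

**Proposition 2** *Assume equal powers.*

1. *For $\mathrm K_q$, the limiting SINR law is discrete, and its levels can accumulate only at zero. There are finitely many levels if $\beta<1$.*
2. *Let $\beta=1$. The limiting law gives positive mass to $(0,\varepsilon)$ for every $\varepsilon>0$ in each of these cases:*
   - *$\mathrm K_q$ with $q>4$ and $p$ sufficiently small;*
   - *$\mathrm K_8$ with $p\le10$;*
   - *NE or MI, with bounded $s$ and $p$ sufficiently small.*

*Proof.* (i) The function $\Phi_\nu(d)-(q-1)(d/q)^{q/(q-1)}$ is analytic on $(0,\infty)$. It is nonconstant because $\Phi_\nu(d)\le d$. Its positive maximizers are therefore isolated, and Lemma 4 gives both claims.

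(ii) There is no atom at zero. If the claim fails, the support of the optimal profile thus has a least point $d_1>0$. By Lemma 4, $\Phi_\nu'(d_1)=c'(d_1)$. Comparison with $d=0$ gives $\Phi_\nu(d_1)\ge c(d_1)$. Hence
$$\mathcal E:=\frac{d_1\Phi_\nu'(d_1)}{\Phi_\nu(d_1)}\le\frac{d_1c'(d_1)}{c(d_1)}.\tag{28}$$

For a white criterion, (18) and Fubini's theorem give
$$\Phi_\nu(d)=\frac2\pi\int_0^\infty r(\theta(\tau))\frac{d^2}{d^2+\tau^2}\,\mathrm d\tau.\tag{29}$$
The substitution $\tau=d_1\tan\varphi$ yields
$$\mathcal E=2\int_0^{\pi/2}r\sin^2\varphi\,\mathrm d\varphi\Big/\int_0^{\pi/2}r\,\mathrm d\varphi.$$
At $\beta=1$, we have $r=h(\sqrt{p(1-\theta)})$, where $h$ is the inverse of $r\mapsto r/(1-r^2)$. The function $\log h(e^u)$ is increasing and concave in $u$. Since $d\ge d_1$ almost surely,
$$\frac{1-\theta(\tau)}{\sin^2\varphi}=E_\nu\frac{\tau^2+d_1^2}{\tau^2+d^2}$$
is nondecreasing and at most one. For any $p_0\ge p$, the ratio $r/h(\sqrt{p_0}\sin\varphi)$ is consequently nondecreasing in $\varphi$. Replacing $r$ by $h(\sqrt{p_0}\sin\varphi)$ can thus only decrease $\mathcal E$. With $a=2\sqrt{p_0}$, integration gives
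$$\mathcal E\ge\frac{(1+a^{-2})\arctan a-a^{-1}}{\arctan a-(2a)^{-1}\log(1+a^2)}.\tag{30}$$
This bound tends to $4/3$ as $p_0\to0$, and it exceeds $1.15$ at $p_0=10$. For $\mathrm K_q$, the right side of (28) is $q/(q-1)$. This is below $4/3$ for $q>4$ and below $1.15$ for $q=8$, which settles the first two cases.

Now let $s$ be bounded. By Mehler's formula, the density of $y_x$ relative to that of $\zeta$ has the $L^2$ expansion $1+\sum_{k\ge1}x^kQ_k$, with $Q_k$ in the $k$-th Hermite subspace. Let $Q_n$ be the first nonzero term. The moment assumptions give $n\ge3$.

The function $((1+u)\log(1+u)-u)/u^2$ is bounded on $[-1,\infty)$ and tends to $1/2$ at zero. Hence $\psi(x)\sim\frac12\|Q_n\|^2x^{2n}$. As $\psi'$ is monotone, $x\psi'/\psi\to2n$. By (12), as $d\to0$,
$$\frac{d\,c'(d)}{c(d)}=\frac{\xi\psi'(\xi)}{\Gamma(d\xi)-\psi(\xi)}\to\frac{2n}{2n-1}\le\frac65.$$
Since $d_+\to0$ as $p\to0$, the inequalities (28) and (30) are incompatible for NE at small $p$.

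For MI, both $\Phi_\nu$ and $d\,\Phi_\nu'$ differ from the expressions given by (29) by $O(pd^2)$. This follows from $\gamma_t\le p$ and $\int(1/\pi-w)t^{-2}\,\mathrm dt<\infty$. The part $\tau\ge d_+$ of (29) is at least $r(1/2)d^2/(\pi d_+)$, and $r(1/2)\sim\sqrt{p/2}$. The errors are thus negligible relative to (29) as $p\to0$, and the same contradiction follows. ∎

**Remark 3** By Propositions 1 and 2, $q=4$ is the largest exponent for which $\mathrm K_q$ treats equal sources equally at every load and SNR. The cubic nonlinearity used in [1] lies exactly on this boundary.

### 4.5. Mutual Information at High SNR

At full load, $\mathrm K_4$ retains a loss of $4/\pi$ however weak the noise is. Mutual information removes this loss for digital sources.

**Proposition 3** *Assume equal powers, a finite source alphabet and the MI criterion. Under the limiting SINR law, $\rho/\lambda\to1$ in probability as $p\to\infty$.*

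*Proof.* Hadamard's inequality gives $R(B)\le0$. Hence (23) and Theorem 1 imply $E\psi(\xi(d))\ge\Psi^*$.

Let $\mu$ be the limiting eigenvalue law of $G$, whose mean is $g=\lambda/(1+\lambda)$. For the point mass at $d_0=d(\sqrt g)$, equation (19) gives $F=\int\Gamma(d_0\sqrt u)\,\mu(\mathrm du)$. The trial value $b=\Gamma'(d_0\sqrt g)\sqrt{u/g}$ in (9) then yields
$$\Psi^*\ge\psi(\sqrt g)+\int\log(u/g)\,\mu(\mathrm du).$$
The integral tends to zero as $p\to\infty$, because the logarithm is integrable under the Marchenko–Pastur law. Thus the variable $\psi(\sqrt g)-\psi(\xi(d))$, which is nonnegative by Lemma 4, has mean tending to zero.

In terms of SINR, $\psi=\log(1+\rho)-I(s;\sqrt\rho\,s+\zeta)$. The mutual information tends to the finite entropy of $s$ as $\rho\to\infty$. Since $\psi$ increases, the variable above is at least $-\log(1-\delta)-o(1)$ whenever $\rho\le(1-\delta)\lambda$. Markov's inequality concludes the proof. ∎

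## 5. NUMERICAL EXAMPLES

The table evaluates (25) and $\lambda=(\sqrt{1+4p}-1)/2$ for equal powers at full load. The entries are rounded limiting values in dB, not simulation results. Channel inversion has limiting SINR zero in this case.

| SNR $p$ | −10 | 0 | 10 | 20 | 30 |
|---|---|---|---|---|---|
| M-GEF | −10.38 | −2.09 | 4.32 | 9.78 | 14.93 |
| Kurtosis criterion $\mathrm K_4$ | −11.76 | −3.34 | 3.19 | 8.71 | 13.87 |
| Loss | 1.38 | 1.25 | 1.13 | 1.08 | 1.06 |

The values are the same for every admissible source law with nonzero kurtosis. In the first three columns, squaring the kurtoses in the criterion replaces the single SINR value by infinitely many levels accumulating at zero (Proposition 2).

## 6. CONCLUSIONS

For large Rayleigh channels with identically distributed sources, the SINR of globally optimized noise-free ICA criteria is determined by the concave problem (13). It lies strictly between channel inversion and the M-GEF. With equal powers, the kurtosis criterion produces the orthogonalized M-GEF and loses less than 1.43 dB, which gives a precise form to the observations of [1].

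This near-optimality depends on the criterion. At full load and low SNR, squared kurtosis and, for bounded sources, the entropy criteria favor some sources and cause arbitrarily large losses to others. It remains open which adaptive algorithms reach the global optima described here.
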